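\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\allowdisplaybreaks

\title{Sharp tail dependence bounds for the bivariate and equicorrelated generalised skew normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much tail dependence an arbitrary skewing function can give to a bivariate normal distribution with correlation $\rho$. The largest possible coefficient of lower tail dependence is $0$, $2/5$ or $1$, according as $\rho<0$, $\rho=0$ or $\rho>0$. For $\rho<0$ and identical marginals we obtain the slowest possible rate of decay, including its constant. For joint tail dependence of $d$ equicorrelated components the threshold moves to $\rho=(d-2)/(3d-2)$. In the bivariate case we also find the sharp trade-off between the decay indices of the lower and upper tails; in particular, the two tails are never both dependent.
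\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\dots,X_d)^T$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Its lower tail dependence function is
\begin{equation}\label{lambda}
\lambda_L(u)=\frac{P(X_i\le F_i^{-1}(u),\ i=1,\dots,d)}{u}=\frac{C(u,\dots,u)}{u},
\end{equation}
and $\lambda_L=\lim_{u\to0^+}\lambda_L(u)$, when it exists, is the coefficient of lower tail dependence. The upper tail function $\lambda_U(1-u)$ is the function $\lambda_L(u)$ of $-\bX$. When $\lambda_L=0$, distributions are compared, following Ledford and Tawn (1997), through the index $\tau$ in
\begin{equation}\label{index}
\lambda_L(u)=u^{\tau}L(u),
\end{equation}
where $L$ is slowly varying at $0$. The number $\tau+1$ is the tail order of Hua and Joe (2011), and a smaller index means stronger dependence. The bivariate normal with correlation $\rho$ has $\tau=(1-\rho)/(1+\rho)$; see Fung and Seneta (2011).

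The skew normal of Azzalini and Dalla Valle (1996) has density $2\phi_d(\bx,R)\Phi(\bs\theta^T\bx)$, where $\phi_d(\cdot,R)$ is the centred normal density with correlation matrix $R$ and $\Phi$ is the standard normal cdf. For $d=2$ and $\theta_1=\theta_2=\theta$, Fung and Seneta (2015, 2016) established (\ref{index}). They found that the index keeps its normal value if $\theta<0$, and is multiplied by $1+2\theta^2(1+\rho)$ if $\theta>0$. Equal skewness therefore never lowers the index. Unequal skewness was treated by Beranger, Padoan and Sisson (2017, Proposition 4), who observed that it can lower the index, and by Fung and Seneta (2022). Beranger \emph{et al.} (2019) dealt with the extended skew normal. In all these families $\lambda_L=0$.

The generalised skew normal (Wang, Boyer and Genton (2004), Genton and Loperfido (2005)) has density
\begin{equation}\label{gsn}
f(\bx)=2\phi_d(\bx,R)\,w(\bx),
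\end{equation}
where the \emph{skewing function} $w:\R^d\to[0,1]$ is measurable and $w(\bx)+w(-\bx)=1$ almost everywhere. We write $\bX\sim GSN_d(w,R)$. Throughout, all off-diagonal entries of $R$ equal $\rho$, with $-1/(d-1)<\rho<1$; this is no restriction when $d=2$. Lysenko, Roy and Waeber (2009) gave conditions on $w$ which are sufficient for pairwise asymptotic independence.

The purpose of this note is to find how far the conclusions of Fung and Seneta (2015) extend when $w$ is arbitrary. We seek bounds which hold for every $w$, together with examples which reach them. We know of no earlier sharp bounds of this kind. For $d=2$ the answer depends on the sign of $\rho$.

If $\rho<0$, tail independence holds for every $w$. If also $F_1=F_2$, as it is under equal skewness, the slowest possible decay is
\begin{equation}\label{bivrate}
\lambda_L(u)\sim 2\gamma^{-\frac{\gamma+3}{2}}(-2\pi u\log u)^{\gamma-1},\qquad \gamma=\frac{1-\rho}{1+\rho}.
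\end{equation}
Thus the normal index can be lowered by exactly one. Without the condition $F_1=F_2$ the best bound on the index is $\rho^2/(1-\rho^2)$. If $\rho>0$, no bound exists, since $\lambda_L=1$ occurs. In the critical case $\rho=0$, the possible values of $\lambda_L$ form exactly the interval $[0,2/5]$.

The reason for these bounds is that skewing only moves mass between $\bx$ and $-\bx$. This can thin the marginal lower tails while leaving the joint lower tail in place. But if $\bx$ has one large positive and one large negative coordinate, then $\bx$ and $-\bx$ both lie in a marginal lower tail, and no choice of $w$ removes their mass. The same idea gives the threshold in dimension $d$, and the trade-off between the two tails in dimension two.

In Section 2 we turn this observation into constraints on the quantile functions, and introduce the extremal skewing functions. Section 3 contains the bounds on tail dependence and the proofs that they are sharp.

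\section{Constraints on the quantile functions}

Let $\bZ\sim N_d(\mathbf 0,R)$ and $\bX\sim GSN_d(w,R)$. Inequalities between vectors are componentwise, $\one=(1,\dots,1)^T$ and $x^+=\max(x,0)$. From (\ref{gsn}), for Borel sets $E$,
\begin{equation}\label{basic}
P(\bX\in E)\le 2P(\bZ\in E),\qquad P(\bX\in E)=P(\bZ\in E)\ \text{ if } E=-E.
\end{equation}
The second relation is the familiar invariance property of skew-symmetric distributions (Azzalini and Capitanio (2003)). Put
\begin{equation}\label{param}
\nu=1+(d-1)\rho,\qquad \gamma=\frac{d(1-\rho)}{2\nu},\qquad \rho_d=\frac{d-2}{3d-2}.
\end{equation}
Then $\gamma>1$, $\gamma=1$ or $\gamma<1$ according as $\rho<\rho_d$, $\rho=\rho_d$ or $\rho>\rho_d$.

We need some normal orthant estimates of the classical type of Savage (1962). Since $R^{-1}\one=\one/\nu$,
\begin{equation}\label{tangent}
\phi_d(a\one+\by,R)=\phi_d(a\one,R)\exp\Big\{-\frac a\nu\sum_i y_i-\frac12\by^TR^{-1}\by\Big\}.
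\end{equation}
For $a>0$ define
\[
h(a)=\Big(\frac\nu a\Big)^d\phi_d(a\one,R)
=\frac{\nu^{d-1/2}}{(2\pi)^{d/2}(1-\rho)^{(d-1)/2}}\,a^{-d}e^{-\gamma a^2/(1-\rho)}.
\]
Let $\mathbf b$ be a vector whose coordinates have mean $\bar b>0$. Take $a=\bar b$ in (\ref{tangent}), drop the quadratic term and integrate over $\by\ge\mathbf b-\bar b\one$. This gives the first relation in
\begin{equation}\label{orthant}
P(\bZ\ge\mathbf b)\le h(\bar b),\qquad P(\bZ\ge a\one)\sim h(a)\quad\text{as }a\to\infty,
\end{equation}
and the second follows from (\ref{tangent}) by dominated convergence, after rescaling $\by$ by $a$.

Write $H_\rho(x,y)=P(Y_1\ge x,Y_2\ge y)$ for a standard bivariate normal pair with correlation $\rho$. By (\ref{orthant}) in dimension two, with $-\rho$ in place of $\rho$,
\begin{equation}\label{g}
g(a):=(d-1)H_{-\rho}(a,a)\sim\frac{(d-1)(1-\rho)^{3/2}}{2\pi(1+\rho)^{1/2}}\,a^{-2}e^{-a^2/(1-\rho)}.
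\end{equation}
Hence $h(a)/g(a)$ is asymptotic to a positive constant multiple of
\begin{equation}\label{ratio}
a^{2-d}e^{-(\gamma-1)a^2/(1-\rho)}.
\end{equation}
If $v=g(a)$, then (\ref{g}) gives $a^2\sim-(1-\rho)\log v$ and
\[
e^{-a^2/(1-\rho)}\sim\frac{v\,(-2\pi\log v)}{d-1}\sqrt{\frac{1+\rho}{1-\rho}}.
\]
Substituting these into $h(a)$, we obtain
\begin{equation}\label{elim}
2h(a)\sim g(a)\,\Lambda(g(a))\quad\text{as }a\to\infty,
\end{equation}
where
\begin{equation}\label{Lambda}
\Lambda(u)=2\Big(\frac{\nu}{1-\rho}\Big)^{d-\frac12}\Big(\frac{1+\rho}{(d-1)^2(1-\rho)}\Big)^{\frac\gamma2}
u^{\gamma-1}(-2\pi\log u)^{\gamma-\frac d2}.
\end{equation}
For $d=2$ this is the right-hand side of (\ref{bivrate}).

Our examples with identical marginals all have the following form. Given a Borel set $D\subset(0,\infty)^d$ which is invariant under permutation of the coordinates, let
\[
w_D(\bx)=\begin{cases}
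1,&\text{if }-\bx\in D,\\
0,&\text{if }\bx\in D,\\
I(\max_i x_i+\min_i x_i>0),&\text{otherwise,}
\end{cases}
\]
where $I$ denotes an indicator. This is a skewing function, and $GSN_d(w_D,R)$ is exchangeable.

From now on $\ba=\ba(u)$ is any vector with $F_i(-a_i)=u$ for all $i$. By Sklar's theorem $u\lambda_L(u)=P(\bX\le-\ba)$, whichever such vector is chosen.

\begin{Theorem}\label{T1}
Let $\bX\sim GSN_d(w,R)$ and $0<u<1$.
\begin{enumerate}
\item[(a)] With $\varepsilon(u)=\Phi^{-1}((1+u)/2)$, we have $-\varepsilon(u)\le a_i\le-\Phi^{-1}(u/2)$ for all $i$, and
\begin{equation}\label{two}
H_{-\rho}(a_i^+,a_j^+)\le u\quad(i\ne j),\qquad u\lambda_L(u)\le2P(\bZ\ge\ba).
\end{equation}
\item[(b)] If the marginals are identical and $\ba=a\one$, then $a\to\infty$ and $g(a)\le(1+o(1))u$ as $u\to0^+$.
\item[(c)] If $w=w_D$, then for every $a>0$,
\begin{align*}
P(\bX\le-a\one)&=2P(\bZ\in D,\ \bZ\ge a\one),\\
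F_1(-a)&\le2P(\bZ\in D,\ Z_1\ge a)+g(a),
\end{align*}
with equality in the second line when $d=2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) By (\ref{basic}), $u\le2\Phi(-a_i)$. If $a_i<0$, then also $u\ge P(|X_i|\le-a_i)=2\Phi(-a_i)-1$. These give the bounds on $a_i$. The set
\[
\{x_i<-a_i^+,\ x_j>a_j^+\}\cup\{x_i>a_i^+,\ x_j<-a_j^+\}
\]
is symmetric, so it has probability $2H_{-\rho}(a_i^+,a_j^+)$ under the law of $\bX$. It lies in $\{x_i\le-a_i\}\cup\{x_j\le-a_j\}$, which has probability at most $2u$. This is the first inequality in (\ref{two}), and the second is immediate from (\ref{basic}).

(b) That $a\to\infty$ follows from (\ref{two}). For $i\neq j$ let $E_{ij}=\{x_i\le-a,\ x_j\ge a\}$. The union of these sets is symmetric and lies in $\bigcup_i\{x_i\le-a\}$, so $P(\bZ\in\bigcup E_{ij})\le du$. If $(i,j)\ne(k,l)$ and $\bZ\in E_{ij}\cap E_{kl}$, then $Z_j-Z_i+Z_l-Z_k\ge4a$. This variable has variance at most $6(1-\rho)$. Therefore
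\[
P(\bZ\in E_{ij}\cap E_{kl})\le e^{-4a^2/(3(1-\rho))}=o(g(a)).
\]
Bonferroni's inequality now gives $du\ge d(d-1)H_{-\rho}(a,a)-o(g(a))=d\,g(a)(1-o(1))$.

(c) In the negative orthant $w_D(\bx)=I(-\bx\in D)$, which gives the first line. Suppose $x_1\le-a$, $w_D(\bx)=1$ and $-\bx\notin D$. Then $\max_i x_i+\min_i x_i>0$, so $x_j>-x_1$ for some $j\ne1$. The pair $(-Z_1,Z_j)$ is exchangeable with correlation $-\rho$, so
\[
2P(Z_1\le-a,\ Z_j>-Z_1)=H_{-\rho}(a,a).
\]
Summing over $j$ gives the second line. When $d=2$ there is only one term, and $w_D=1$ on the whole of $\{x_1\le-a,\ x_2>-x_1\}$, so equality holds.
\end{proof}

Part (b) implies $|F_1^{-1}(u)|\ge(1+o(1))\sqrt{-(1-\rho)\log u}$. By contrast, under equal skewness the factor $\sqrt{2/(1+\lambda^2)}$ of $\sqrt{-\log u}$ in Theorem 1 of Fung and Seneta (2015), where $\lambda$ is the marginal skewness, approaches $\sqrt{1+\rho}$ or $\sqrt{1-\rho}$ only if $\lambda^2$ approaches $(1-\rho)/(1+\rho)$ or $(1+\rho)/(1-\rho)$ respectively. The latter is the limit of $\lambda^2$ as $\theta\to\infty$, so large positive skewness already brings the marginal tail close to our bound. It does so, however, by emptying the joint lower tail. The examples below reach the bound while keeping the part of the joint tail that matters.

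\section{Main results}

We begin with the lower tail alone. Recall that $\rho_2=0$.

\begin{Theorem}\label{T2}
Let $\bX\sim GSN_d(w,R)$, and let $\rho_d$ and $\Lambda$ be as in (\ref{param}) and (\ref{Lambda}).
\begin{enumerate}
\item[(a)] Suppose $\rho<\rho_d$, or $\rho=\rho_d$ and $d\ge3$. Then $\lambda_L=0$ for every $w$. If the marginals are identical, then
\begin{equation}\label{sharp}
\limsup_{u\to0^+}\frac{\lambda_L(u)}{\Lambda(u)}\le1,
\end{equation}
and there is a $w$ with identical marginals for which $\lambda_L(u)\sim\Lambda(u)$.
\item[(b)] Suppose $d=2$ and $\rho=0$. Then, for every $w$,
\[
\liminf_{u\to0^+}\lambda_L(u)\le\frac25.
\]
For each $c\in[0,2/5]$ there is a $w$ with identical marginals for which $\lambda_L(u)=c$ for all sufficiently small $u$.
\item[(c)] Suppose $\rho>\rho_d$. Then there is a $w$ with identical marginals for which $\lambda_L=1$.
\end{enumerate}
\end{Theorem}

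\begin{proof}
We take the bounds in (a) first, then the examples in (a) and (c), and finally the critical case (b).

\medskip\noindent\emph{The bounds in (a).}
Suppose the marginals are identical. By (\ref{two}), (\ref{orthant}) and (\ref{elim}),
\[
u\lambda_L(u)\le2h(a)\sim g(a)\Lambda(g(a)).
\]
The function $v\Lambda(v)$ is regularly varying and increasing near $0$, and $g(a)\le(1+o(1))u$ by Theorem \ref{T1}(b). This proves (\ref{sharp}).

Now let the marginals be arbitrary. For $d=2$, the conclusion $\lambda_L=0$ is contained in Theorem \ref{T3}(a) below, whose proof does not use the present theorem. Let $d\ge3$, and for each $u$ relabel so that $a_1\le a_2\le\dots\le a_d$. By (\ref{two}), $a_2\to\infty$ and
\begin{equation}\label{quot}
\lambda_L(u)\le\frac{2P(\bZ\ge\ba)}{H_{-\rho}(a_1^+,a_2^+)}.
\end{equation}
The inequality of Slepian (1962) states that, for a centred normal vector with unit variances, $P(\bZ\ge\ba)$ is non-decreasing in the correlations. For fixed $\ba$, the right-hand side of (\ref{quot}) is therefore non-decreasing in $\rho$, and it suffices to bound it at $\rho=\rho_d$, where $\gamma=1$.

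Let $\bar a$ be the mean of the $a_i$. Since $a_1\ge-\varepsilon(u)$, we have $\bar a\ge a_2/2$ for small $u$. By (\ref{orthant}) the numerator is $O(a_2^{-d}e^{-\bar a^2/(1-\rho_d)})$. For the denominator, integrate the density over the square of side $1/a_2$ with lower corner $(a_1^+,a_2)$. This gives, for a constant $K>0$,
\[
H_{-\rho_d}(a_1^+,a_2)\ge Ka_2^{-2}\exp\Big\{-\frac{N(a_1^+,a_2)^2}{1-\rho_d}\Big\},\qquad
N(x,y)^2=\frac{x^2+2\rho_dxy+y^2}{2(1+\rho_d)}.
\]
Here $N$ is a norm, $N(1,1)=1$, and
\[
N(0,1)^2=\frac{3d-2}{8(d-1)}\le\frac7{16}<\frac49\le\Big(\frac{d-1}{d}\Big)^2 .
\]
The triangle inequality gives $N(x,y)\le(x+(d-1)y)/d$ for $0\le x\le y$, so that $N(a_1^+,a_2)\le\bar a+\varepsilon(u)$. As $\varepsilon(u)=O(u)$ and $\bar a=O(\sqrt{-\log u})$, we have $N(a_1^+,a_2)^2\le\bar a^2+o(1)$. Hence $\lambda_L(u)=O(a_2^{2-d})\to0$.

\medskip\noindent\emph{The examples in (a) and (c).}
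Let $\delta:[3,\infty)\to(0,1]$ be continuous and decrease to $0$. Write $m(\bz)=\min_i z_i$, and take $w=w_D$ for the band
\[
D=\{\bz:\ m(\bz)\ge3,\ \max_i z_i-m(\bz)\le\delta(m(\bz))\}.
\]
Put $M(a)=P(\bZ\in D,\ \bZ\ge a\one)$. If $\bz\in D$ and $z_1\ge a\ge4$, then $m(\bz)\ge a-1$, and hence $m(\bz)\ge a-\delta(a-1)$. So Theorem \ref{T1}(c) gives, with $u=F_1(-a)$,
\begin{equation}\label{band}
u\lambda_L(u)=2M(a),\qquad u\le2M(a-\delta(a-1))+g(a).
\end{equation}
To evaluate $M$, integrate over the position and value $t$ of the smallest coordinate, and use (\ref{tangent}) and $\delta(t)\to0$:
\begin{align}
M(a)&=d\int_a^\infty\!\int_{[0,\delta(t)]^{d-1}}\phi_d(t\one+(0,\by),R)\,d\by\,dt\notag\\
&\sim d\int_a^\infty\phi_d(t\one,R)\Big\{\frac\nu t\big(1-e^{-t\delta(t)/\nu}\big)\Big\}^{d-1}dt.\label{M}
\end{align}
Note that $\int_a^\infty t^{-k}\phi_d(t\one,R)\,dt\sim(\nu/d)\,a^{-k-1}\phi_d(a\one,R)$ for every $k$.

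For (a), choose $\delta(t)=\sqrt{\log t}/t$. Then $t\delta(t)\to\infty$, and (\ref{M}) gives $M(a)\sim h(a)$. Moreover
\[
M(a-\delta(a-1))\le h(a-\delta(a-1))=h(a)e^{O(\sqrt{\log a})}=o(g(a))
\]
by (\ref{ratio}), because either $\gamma>1$, or $\gamma=1$ and $d\ge3$. Thus (\ref{band}) and Theorem \ref{T1}(b) give $u\sim g(a)$. By (\ref{elim}), $u\lambda_L(u)\sim2h(a)\sim u\Lambda(u)$.

For (c), choose $\delta(t)=t^{-2}$. Now (\ref{M}) gives $M(a)\sim(\nu a)^{1-d}h(a)$, and so $M(a-\delta(a-1))\sim M(a)$. Since $\gamma<1$, (\ref{ratio}) shows that $g(a)=o(M(a))$. Then (\ref{band}) gives $\lambda_L(u)\ge1-o(1)$.

\medskip\noindent\emph{The bound in (b).}
If $F_i(0)=0$ for some $i$, then $w(\bx)=I(x_i>0)$ almost everywhere. In that case $X_1$ and $X_2$ are independent, and $\lambda_L=0$. We may therefore assume that $F_1(0)>0$ and $F_2(0)>0$.

Put $U_i=\Phi(X_i)$, and let $G_i$ be its cdf, which is continuous. By (\ref{basic}), the density of $(U_1,U_2)$ is at most $2$, and a set which is symmetric about $(\frac12,\frac12)$ has probability equal to its area. The proof compares the joint tail at two levels, chosen so that the corresponding rectangles have areas in the ratio $4:1$.

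Choose $p_0,p_0'\in(0,\frac12)$ with $G_1(p_0)=G_2(p_0')$. Given $p_n,p_n'$ with $G_1(p_n)=G_2(p_n')$, the continuous function
\[
t\mapsto G_1(tp_n)-G_2\big(p_n'/(4t)\big)
\]
is non-positive at $t=\frac14$ and non-negative at $t=1$. Let $t\in[\frac14,1]$ be a zero, and put $p_{n+1}=tp_n$ and $p_{n+1}'=p_n'/(4t)$. Define
\[
u_n=G_1(p_n)=G_2(p_n'),\qquad v_n=p_np_n'=4^{-n}v_0,\qquad c_n=P(U_1\le p_n,\ U_2\le p_n').
\]
We have $u_n\ge v_n>0$ by (\ref{two}), and $u_n\le2\min(p_n,p_n')\to0$. Also $c_n=u_n\lambda_L(u_n)$ and $c_n\le2v_n$.

The event $V=\{U_1\le p_{n+1}\}\cup\{U_2\le p_{n+1}'\}$ has probability $2u_{n+1}-c_{n+1}$. It contains the symmetric event
\[
\{U_1\le p_{n+1},\ U_2\ge1-p_{n+1}'\}\cup\{U_1\ge1-p_{n+1},\ U_2\le p_{n+1}'\},
\]
which has probability $2v_{n+1}$ and is disjoint from $\{U_1\le p_n,\ U_2\le p_n'\}$. It also contains the whole of the latter event, apart from the rectangle $(p_{n+1},p_n]\times(p_{n+1}',p_n']$. This rectangle has area
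\[
v_n(1-t)\Big(1-\frac1{4t}\Big)=v_n\Big(\frac54-t-\frac1{4t}\Big)\le\frac{v_n}{4}=v_{n+1},
\]
and so has probability at most $2v_{n+1}$. Consequently $P(V)\ge2v_{n+1}+(c_n-2v_{n+1})$, that is,
\begin{equation}\label{recur}
c_n+c_{n+1}\le2u_{n+1}.
\end{equation}

Suppose that $\lambda_L(u)\ge c>2/5$ for all small $u$. For large $n$ we then have $c_n>0$ and $u_{n+1}\le c_{n+1}/c$, so that (\ref{recur}) gives $c_n\le(2/c-1)c_{n+1}$. Since $2/c-1<4$, it follows that $4^nc_n\to\infty$. This contradicts $c_n\le2v_04^{-n}$.

\medskip\noindent\emph{The examples in (b).}
For $1\le k\le2$ take $w=w_D$ with
\[
D=\{\bz\in(0,\infty)^2:\ 1/k\le\Phi(-z_1)/\Phi(-z_2)\le k\}.
\]
Let $p=\Phi(-a)\le\frac14$. The variables $\Phi(-Z_i)$ are independent and uniform, and $g(a)=p^2$. So Theorem \ref{T1}(c) gives
\[
P(\bX\le-a\one)=2\Big(1-\frac1k\Big)p^2,\qquad F_1(-a)=\Big(k-\frac1k+1\Big)p^2.
\]
Hence $\lambda_L(u)=2(k-1)/(k^2+k-1)$ for all small $u$. This is continuous in $k$, and equals $0$ at $k=1$ and $2/5$ at $k=2$.
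\end{proof}

The lower limit in (b) cannot be replaced by an upper limit, which is why two levels are needed in the proof. To see this, take $\frac12>p_0>p_1>\cdots$ with $p_{n+1}/p_n\to0$, and let $D$ be the union of the squares $\{p_{n+1}<\Phi(-z_i)\le p_n,\ i=1,2\}$. At $\Phi(-a)=p_n$, Theorem \ref{T1}(c) gives $u\lambda_L(u)\sim2p_n^2$ and $u\sim3p_n^2$, so $\lambda_L(u)\to2/3$ along these levels. Notice also that (b) remains true when $\phi_2$ is replaced by any product of two symmetric densities, since each coordinate can be made normal by an odd monotone transformation.

For $d\ge3$ and unequal marginals, we do not determine the slowest rate in (a). For $d=2$ the next theorem determines its index, and also shows what slow decay in one tail costs in the other.

\begin{Theorem}\label{T3}
Let $\bX\sim GSN_2(w,R)$, with no condition on the marginals. For $\tau_L,\tau_U\in[0,\infty)$ put
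\[
s=\rho+\sqrt{(1-\rho^2)\tau_L},\qquad t=\rho+\sqrt{(1-\rho^2)\tau_U}.
\]
\begin{enumerate}
\item[(a)] If $\rho<0$, then $\lambda_L(u)\le u^{\rho^2/(1-\rho^2)+o(1)}$ as $u\to0^+$. No larger exponent is valid for all $w$.
\item[(b)] If $\lambda_L(u)\ge u^{\tau_L+o(1)}$ and $\lambda_U(1-u)\ge u^{\tau_U+o(1)}$ along one and the same sequence $u\to0^+$, then $s\ge0$, $t\ge0$ and
\begin{equation}\label{frontier}
s^2-2\rho st+t^2\ge1-\rho^2.
\end{equation}
\item[(c)] If $s>0$, $t>0$ and equality holds in (\ref{frontier}), then for $w(\bx)=I(tx_2>sx_1)$,
\[
\lambda_L(u)=u^{\tau_L+o(1)},\qquad\lambda_U(1-u)=u^{\tau_U+o(1)}\qquad\text{as }u\to0^+.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $r=\sqrt{-2\log u}$, and put
\[
q_\rho(x,y)=\frac{x^2-2\rho xy+y^2}{1-\rho^2}=x^2+\frac{(y-\rho x)^2}{1-\rho^2},\qquad
Q_\rho(\bs\alpha)=\min_{\bz\ge\bs\alpha}q_\rho(\bz).
\]
The function $Q_\rho$ is continuous. Since $q_\rho$ is convex, the signs of its partial derivatives show that
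\begin{equation}\label{corner}
Q_\rho(x,y)=q_\rho(x,y)\quad\text{if }x\ge\rho y\text{ and }y\ge\rho x.
\end{equation}
If $S\subset\R^2$ is closed and convex with non-empty interior, then
\begin{equation}\label{ld}
P(\bZ\in rS)=u^{\min_Sq_\rho+o(1)}.
\end{equation}
For the upper bound in this standard estimate, use a supporting half-plane at the minimiser. For the lower bound, use a small disc in $S$ near the minimiser. In particular, $H_\rho(r\bs\alpha_u)=u^{Q_\rho(\bs\alpha)+o(1)}$ whenever $\bs\alpha_u\to\bs\alpha$.

Let $b_i=F_i^{-1}(1-u)$. Theorem \ref{T1}(a) applies to $\bX$ and also to $-\bX\sim GSN_2(1-w,R)$. So any sequence $u\to0^+$ has a subsequence along which
\[
a_i/r\to\alpha_i\in[0,1],\qquad b_i/r\to\beta_i\in[0,1],\qquad i=1,2.
\]
Along this subsequence, (\ref{two}) gives
\begin{equation}\label{logs}
Q_{-\rho}(\bs\alpha)\ge1,\qquad u\lambda_L(u)\le u^{Q_\rho(\bs\alpha)+o(1)},\qquad u\lambda_U(1-u)\le u^{Q_\rho(\bs\beta)+o(1)}.
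\end{equation}

(a) As $\rho<0$, the point $\bz=(\alpha_1-\rho\alpha_2,\ \alpha_2-\rho\alpha_1)$ satisfies $\bz\ge\bs\alpha$. By (\ref{logs}) and (\ref{corner}),
\[
1\le q_{-\rho}(\bz)=\alpha_1^2-2\rho\alpha_1\alpha_2+\alpha_2^2=(1-\rho^2)Q_\rho(\bs\alpha).
\]
Hence $Q_\rho(\bs\alpha)-1\ge\rho^2/(1-\rho^2)$, which gives the bound. Its sharpness follows from (c) on letting $s\to0^+$.

(b) That $s,t\ge0$ is clear if $\rho\ge0$. If $\rho<0$ it follows from the bound in (a), applied to $\bX$ and $-\bX$. By (\ref{logs}),
\begin{equation}\label{taus}
1+\tau_L\ge Q_\rho(\bs\alpha),\qquad1+\tau_U\ge Q_\rho(\bs\beta).
\end{equation}
Two more symmetric sets link the two tails. First, $\{|x_i|>\max(a_i^+,b_i^+)\}$ has probability at most $2u$, so
\[
\max(\alpha_i,\beta_i)=1,\qquad i=1,2.
\]
Secondly, $\{x_1>b_1^+,\ x_2>a_2^+\}\cup\{x_1<-b_1^+,\ x_2<-a_2^+\}$ lies in $\{x_1\ge b_1\}\cup\{x_2\le-a_2\}$. Hence $H_\rho(b_1^+,a_2^+)\le u$, and
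\begin{equation}\label{cross}
Q_\rho(\beta_1,\alpha_2)\ge1.
\end{equation}
The same holds with the two coordinates interchanged.

If $\bs\alpha=(1,1)$, then (\ref{taus}) gives $\tau_L\ge(1-\rho)/(1+\rho)$, that is, $s\ge1$. Then $q_\rho(s,t)\ge s^2\ge1$, which is (\ref{frontier}). The case $\bs\beta=(1,1)$ is similar.

Otherwise we may assume $\alpha_2<1$. This forces $\beta_2=1$, hence $\beta_1<1$, and hence $\alpha_1=1$. We claim that $s\ge\alpha_2$. This is clear if $\alpha_2\le\rho$. If $\alpha_2>\rho$, then (\ref{taus}) and (\ref{corner}) give
\[
1+\tau_L\ge q_\rho(1,\alpha_2)=1+\frac{(\alpha_2-\rho)^2}{1-\rho^2},
\]
as required. In the same way $t\ge\beta_1$. By (\ref{cross}), $q_\rho(t,s)\ge Q_\rho(\beta_1,\alpha_2)\ge1$.

(c) Since $q_\rho(s,t)=1$, we have $s,t\le1$. Together with $s,t\ge\rho$ and $s,t>0$, this gives $s\ge\rho t$ and $t\ge\rho s$. Let $\Pi=\{tx_2\ge sx_1\}$, so that $P(\bX\in E)=2P(\bZ\in E\cap\Pi)$. We minimise $q_\rho$ over $E\cap\Pi$ for six sets $E$:
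\[
\begin{array}{lll}
E&\text{minimiser}&\text{minimum}\\ \hline
\{x_1\le-1\}&(-1,-\rho)&1\\
\{x_2\ge1\}&(\rho,1)&1\\
\{x_1\ge t\}&(t,s)&1\\
\{x_2\le-s\}&(-t,-s)&1\\
\{x_1\le-1,\ x_2\le-s\}&(-1,-s)&1+\tau_L\\
\{x_1\ge t,\ x_2\ge1\}&(t,1)&1+\tau_U
\end{array}
\]
Each listed point lies in $E\cap\Pi$. In the first two rows it minimises $q_\rho$ over all of $E$, and by (\ref{corner}) the same is true in the last two rows. In the middle two rows, $E\cap\Pi$ lies in $\{\bx\ge(t,s)\}$ or in $\{\bx\le-(t,s)\}$, so (\ref{corner}) applies again.

Each $E\cap\Pi$ is closed and convex with non-empty interior, and $\Pi$ is a cone. By (\ref{ld}), the first four rows give $a_1\sim r$, $b_2\sim r$, $b_1\sim tr$ and $a_2\sim sr$. For any $\eta\in(0,1)$ and small $u$, the two joint tail regions therefore lie between the multiples by $(1+\eta)r$ and $(1-\eta)r$ of the sets in the last two rows. Applying (\ref{ld}) and letting $\eta\to0$ completes the proof.
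\end{proof}

For $\rho=0$, condition (\ref{frontier}) reads $\tau_L+\tau_U\ge1$, whereas the normal itself has $\tau_L+\tau_U=2$. The skewing functions in (c) are limits of the linear ones $\Phi(\bs\theta^T\bx)$, with $\bs\theta=n(-s,t)^T$ and $n\to\infty$. The tail order $q_\rho(t,1)$ has the same form as that in case 2(a) of Proposition 4 of Beranger, Padoan and Sisson (2017). The new point is (b): no skewing function, linear or not, can improve on these pairs of indices.

We close with the consequences for upper tail dependence.

\begin{Corollary}
Let $\bX\sim GSN_d(w,R)$.
\begin{enumerate}
\item[(a)] Theorem \ref{T2} and Theorem \ref{T3}(a) hold with $\lambda_U(1-u)$ in place of $\lambda_L(u)$.
\item[(b)] If $d=2$, then for every $w$, as $u\to0^+$,
\[
\min\{\lambda_L(u),\lambda_U(1-u)\}\le u^{\tau^*+o(1)},\qquad
\tau^*=\frac{\big(\sqrt{(1+\rho)/2}-\rho\big)^2}{1-\rho^2}>0.
\]
In particular, $\bX$ cannot be tail dependent in both tails. The exponent $\tau^*$ is attained by $\bX=(\min(Z_1,Z_2),\max(Z_1,Z_2))^T$.
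\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) holds because $-\bX\sim GSN_d(1-w,R)$. If the bound in (b) failed, both functions would be at least $u^\tau$ along some sequence $u\to0^+$, for some $\tau\in[0,\tau^*)$. Theorem \ref{T3}(b) with $\tau_L=\tau_U=\tau$ then gives $s=t\ge\sqrt{(1+\rho)/2}$, that is, $\tau\ge\tau^*$, a contradiction. Finally, the ordered pair has skewing function $I(x_2>x_1)$, so Theorem \ref{T3}(c) applies with $s=t=\sqrt{(1+\rho)/2}$.
\end{proof}

\end{document}
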